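\documentclass[a4paper,10pt]{article}

\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\smin}{\sigma_\text{min}}
\newcommand{\X}{\widetilde X}
\newcommand{\Z}{\widetilde Z}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defin}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}

\begin{document}

\title{Least singular value and condition number \\ of a square random matrix with rounded rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Take an $n\times n$ random matrix, $n\ge3$, whose rows are independent and have bounded, exponentially decaying densities. Perturb each row separately, but otherwise arbitrarily, with an absolute or relative error at most $h$. The new rows may be discrete and may have dependent coordinates. For fixed $n$ we prove that the probability of the least singular value being at most $\epsilon$ keeps its linear asymptotics, with the same slope, as long as $\epsilon\gg h^{n-1}\log(2/h)$. This threshold is optimal, logarithm included. The same law holds for the condition number. The estimates are quantitative in the dimension: for isotropic log-concave rows, the distribution functions of the least singular value before and after the perturbation have ratio $1+O(1/n)$ whenever $(n^Ch)^{n-1}\log(2/h)\le\epsilon\le n^{-C}$.
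\end{abstract}

\section{Introduction}

For an $n\times n$ matrix $\Z$ of real gaussian entries, Edelman \cite{Ede} found that $\Prob(\smin(\Z)\le\epsilon)$ vanishes linearly as $\epsilon\to0$, and Kostlan \cite{Kos} proved that the condition number has infinite mean. Linear upper bounds were later obtained for shifted gaussian matrices \cite{SST} and for independent isotropic log-concave rows \cite{Tik}, following \cite{Adam}. Gregoratti and Maran \cite{GM} supplied the opposite inequality, assuming only that the rows are i.i.d.:
\begin{equation}\label{gm}
\liminf_{\epsilon\to0^+}\frac{\Prob\big(\smin(\Z)<\epsilon\big)}{\epsilon}>0\qquad(n\ge2).
\end{equation}

As they observe, \eqref{gm} carries no information for discrete rows, since the matrix is then singular with positive probability. Yet a matrix stored in a computer is discrete. If its rows are within $h$ of continuous ones, Weyl's inequality transfers the linear law to the range $\epsilon\gg h$ and says nothing below. It is then natural to ask how far down the linear law survives, and whether its slope depends on the way the rows were rounded.

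The known results on very small singular values of discrete matrices rely on some structure inside the rows. For independent entries, bounds of the form $C\sqrt n\,\epsilon+e^{-cn}$ are proved in \cite{RV,LTV}. For i.i.d.\ subgaussian entries, Sah, Sahasrabudhe and Sawhney \cite{SSS} obtained the gaussian distribution function up to a factor $1+o(1)$ and an additive error $e^{-cn}$; see also \cite{HC,Gong} for recent work on the Spielman--Teng conjecture. Rows uniform on the central slice of the discrete cube are treated in \cite{JSS}. Integer matrices with entries of size $q$ are singular with probability of order $q^{-n}\log q$ for fixed $n$ \cite{Katz}, and with probability at most $q^{-cn}$ uniformly in $n$ \cite{KL}.

We show that at a fine resolution no such structure is needed. Call $\X$ an \emph{$h$-rounding} of $\Z$ if the pairs of rows $(X_i,Z_i)$ are independent and
$$\|X_i-Z_i\|\le h\,(1+\|Z_i\|),\qquad i=1,\ldots,n.$$
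This covers fixed point, floating point and stochastic rounding, as well as rules chosen by an adversary who sees one whole row at a time. Let $n\ge3$ and let the rows of $\Z$ be independent, with bounded and exponentially decaying densities. Our main results are the following.
\begin{itemize}
\item For fixed $n$ there is a number $\lambda$, depending only on $\Z$, such that uniformly over all $h$-roundings
$$\frac{\Prob\big(\smin(\X)\le\epsilon\big)}{\epsilon}\to\lambda\qquad\text{as}\quad\epsilon\to0,\quad\frac{\epsilon}{h^{n-1}\log(2/h)}\to\infty.$$
For i.i.d.\ rows $\lambda>0$, by \eqref{gm}.
\item The range is optimal: if the densities are bounded below on a common open set, some $h$-rounding is singular with probability of order $h^{n-1}\log(2/h)$.
\item For isotropic log-concave rows, in every dimension $n\ge3$ and with a universal $C$,
$$\Prob\big(\smin(\X)\le\epsilon\big)\le C\sqrt n\,\epsilon+(n^Ch)^{n-1}\log(2/h),\qquad\forall\epsilon\ge0.$$
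Moreover, the distribution functions of $\smin(\X)$ and $\smin(\Z)$ have ratio $1+O(1/n)$ when $\epsilon$ lies between the last summand and $n^{-C}$.
\item The first item also holds for $1/\kappa(\X)$, with its own slope.
\end{itemize}
So each further bit of precision extends the linear law by about $n-1$ bits. The quantitative statement is theorem \ref{main}. It is deduced from theorem \ref{linear}, which makes no reference to a continuous matrix and only asks that no row concentrates near a line or a hyperplane at scales above $h$. For large $n$ we need $h\le n^{-C}$, so the results quoted above for a fixed entry distribution are not contained in ours.

The proof combines two ideas of different origin. The first is to classify the normal vector to $n-1$ rows by the scale at which anticoncentration first fails. This goes back to Rudelson and Vershynin \cite{RV} and, in the form we use, to Tikhomirov \cite{TikB}. The second is a mean square estimate for the high frequency part of the one-dimensional marginals of a measure. Such estimates appear in Falconer's projection theorem \cite{Fal}, in Roth's work on the Heilbronn problem \cite{Roth} and in the high--low method of incidence geometry \cite{GSW,CPZ}. For $n=3$ our problem is close to the planar incidence problems studied there. Here the mean square estimate takes the place of Littlewood--Offord theory in every dimension. A rank one update then reduces the least singular value to a slab condition on one row, much as in \cite{SSS}.

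\section{Notations}

We write $\|\cdot\|$ for the euclidean norm and for the induced operator norm, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, $B^+$ for the pseudoinverse and $I_Q$ for an indicator function. For a square matrix $A$,
$$\smin(A)=\min_{\|x\|=1}\|Ax\|,\qquad\qquad\kappa(A)=\|A\|/\smin(A),$$
with $\kappa(A)=+\infty$ if $A$ is singular. The rows of $\X$ and $\Z$ are $X_i$ and $Z_i$.

Unless otherwise stated, $C$ and $c$ are positive universal constants which may change from line to line. Throughout the paper
$$n\ge3,\qquad K\ge n,\qquad 0<h\le1,$$
so that factors such as $C^n$ and $n^{Cn}$ can be absorbed in $K^{Cn}$.

For a function $\phi$ on $\R$ we set $\hat\phi(s)=\int\phi(u)e^{-isu}du$ and $\phi_r(u)=\phi(u/r)/r$. We fix two real even Schwartz functions:
\begin{itemize}
\item $\phi$, with $\hat\phi=1$ on $[-1,1]$ and $\hat\phi=0$ outside $[-2,2]$;
\item a probability density $k$, with $k\ge c$ on $[-2,2]$ and $\hat k=0$ outside $[-1,1]$.
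\end{itemize}
For $k$ one can take the normalized square of the Fourier transform of an even nonnegative bump supported in $[-1/2,1/2]$.

\section{Regular vectors}

The following definition records what remains of a bounded density after a rounding.

\begin{defin}
A random vector $X$ in $\R^n$ is \emph{$(K,h)$-regular} if $\|X\|\le1$ a.s.\ and, for every $\theta\in S^{n-1}$ and every $t\ge h$,
\begin{equation}\label{reg}
\Prob\big(|X\cdot\theta|\le t\big)\le Kt,\qquad\qquad\Prob\big(\dist(X,\R\theta)\le t\big)\le(Kt)^{n-1}.
\end{equation}
\end{defin}

Bounds like the first one will often be used through the next lemma.

\begin{lem}\label{tail}
If $\Prob(|V|\le u)\le Lu$ for every $u\ge a>0$, then $\E\big[(1+|V|/a)^{-2}\big]\le5La$.
\end{lem}
\begin{proof}
The expectation is at most $\Prob(|V|\le a)+\sum_{j\ge0}4^{-j}\,\Prob(|V|\le2^{j+1}a)$.
\end{proof}

Nothing is assumed in \eqref{reg} below the scale $h$. Nevertheless, for most directions $\theta$ the law of $X\cdot\theta$ is smooth near the origin down to the scale $h^{n-1}$. To make this precise, call a Borel measure $\mu$ on $S^{n-1}$ \emph{$t$-spread} if it gives mass at most $t^{n-1}$ to every Borel set of diameter at most $t$.

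\begin{thm}\label{meansquare}
Let $X$ be $(K,h)$-regular, $h^{n-1}\le t\le r\le1$, and let $Q\subseteq\R^n$ be a Borel set. Let $b\in C^1(\R)$ vanish outside $\{1/r\le|s|\le1/t\}$ and satisfy $|b(s)|+|sb'(s)|\le1$. Set
$$f(\xi)=\E\Big[I_Q(X)\int b(s)\,e^{is\,\xi\cdot X}ds\Big],\qquad\xi\in\R^n.$$
Then, for every $t$-spread measure $\mu$,
$$\int|f|^2d\mu\le K^{Cn}\Big(\frac{h^{n-1}}{t}+r^{n-2}\Big).$$
\end{thm}

\begin{proof}
We estimate $f$ first on $\R^n$, then on a shell, and finally on the sphere. The first two steps use only the support of $b$ and the bound $|b|\le1$.
\begin{enumerate}
\item Let $\omega(\xi)=\prod_j(\sin\xi_j)/\xi_j$ be the characteristic function of the uniform law on $[-1,1]^n$. Then $\omega\ge5/6$ on the unit ball. Moreover $\int\omega(\xi)^2e^{i\xi\cdot z}d\xi$ belongs to $[0,\pi^n]$ and vanishes for $\|z\|>2\sqrt n$. If $X'$ is an independent copy of $X$, expanding the square gives
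$$\int|f\omega|^2d\xi\le\pi^n\int_{1/r\le|s|\le1/t}\E\Big[\operatorname{Leb}\big\{s':|s'|\le1/t,\ \|sX-s'X'\|\le2\sqrt n\big\}\Big]ds.$$
The set in braces has measure at most $M=\min(2/t,\,4\sqrt n/\|X'\|)$, and it is empty unless $\dist(X,\R X')\le2\sqrt n/|s|$. Conditioning on $X'$ and using \eqref{reg},
$$\int|f\omega|^2d\xi\le2\pi^nK^{n-1}\,\E[M]\int_{1/r}^{1/t}\Big(h^{n-1}+\big(2\sqrt n/s\big)^{n-1}\Big)ds.$$
Again by \eqref{reg}, $\Prob(\|X'\|\le u)\le(Ku)^{n-1}$ for $u\ge h$. Since $t\ge h^{n-1}$ and $n\ge3$,
$$\E[M]\le\frac2t\,(Kh)^{n-1}+4\sqrt n\Big(1+\int_1^{1/h}(K/v)^{n-1}dv\Big)\le K^{Cn}.$$
Therefore $\int|f\omega|^2d\xi\le K^{Cn}(h^{n-1}/t+r^{n-2})$.

\item Let $\mu'$ be the image of $d\mu(\theta)\,d\tau$, $\tau\in[1/2,1]$, under $(\theta,\tau)\mapsto\tau\theta$. If $\tau\theta$ lies in a given cube of side $t$, then $\tau$ lies in an interval of length $\sqrt n\,t$, and $\theta$ in a set of diameter at most $4\sqrt n\,t$. This set is covered by $(Cn)^n$ sets of diameter at most $t$. So $\mu'$ gives mass at most $n^{Cn}t^n$ to every cube of side $t$.

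Let $\Phi(\xi)=\prod_j\phi_{t/2}(\xi_j)$. Then $\int|\Phi|\le C^n$ and, summing over a grid of side $t$,
$$\int|\Phi(\xi-\zeta)|\,d\mu'(\xi)\le n^{Cn},\qquad\forall\zeta\in\R^n.$$
The function $f\omega$ is a superposition of exponentials with frequencies in $[-2/t,2/t]^n$, hence $f\omega=(f\omega)*\Phi$. By Cauchy--Schwarz $|f\omega|^2\le C^n\,|f\omega|^2*|\Phi|$, and so
$$\int|f|^2d\mu'\le2\int|f\omega|^2d\mu'\le n^{Cn}\int|f\omega|^2d\xi.$$

\item Integration by parts shows that $f_1(\xi)=\xi\cdot\nabla f(\xi)$ has the same form as $f$, with $-(sb)'$ in place of $b$. So steps 1 and 2 apply to $f_1$ as well. Since $\frac{d}{d\tau}f(\tau\theta)=f_1(\tau\theta)/\tau$, we have
$$|f(\theta)|^2\le C\int_{1/2}^1\Big(|f(\tau\theta)|^2+|f_1(\tau\theta)|^2\Big)d\tau,$$
and it remains to integrate with respect to $\mu$.\qedhere
\end{enumerate}
\end{proof}

We apply the theorem to the density of $X\cdot\theta$ smoothed at the scale $t$.

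\begin{prop}\label{split}
Let $X$ be $(K,h)$-regular, $h\le r\le1$, $h^{n-1}\le t\le r$ and $|v|\le r$. For a Borel set $Q$ and $\theta\in S^{n-1}$ put $a_Q(\theta)=\E[I_Q(X)\,\phi_r(X\cdot\theta)]$. Then we can write
$$\E\big[I_Q(X)\,k_t(X\cdot\theta-v)\big]=a_Q(\theta)+e_{Q,v}(\theta)+f_{Q,v}(\theta),$$
with the following properties.
\begin{enumerate}
\item If $Q$ runs over a finite family of disjoint sets, then
$$\sum_Q|a_Q(\theta)|\le CK,\qquad\qquad\sum_Q|e_{Q,v}(\theta)|\le CK\,\frac{t+|v|}{r}.$$
\item For every $t$-spread measure $\mu$,
$$\int|f_{Q,v}|^2d\mu\le K^{Cn}\Big(1+\frac{|v|}{t}\Big)^2\Big(\frac{h^{n-1}}t+r^{n-2}\Big).$$
\end{enumerate}
\end{prop}

\begin{proof}
The three terms come from the decomposition
$$k_t(u-v)=\phi_r(u)+\big[(k_t*\phi_r)(u-v)-\phi_r(u)\big]+(k_t-k_t*\phi_r)(u-v).$$
We have $|\phi(x-z)-\phi(x)|\le C|z|(1+|z|)^2(1+|x|)^{-2}$. Take $x=u/r$ and $z=(v+t\zeta)/r$, and average over $\zeta$ with density $k$. It follows that the square bracket is bounded in modulus by
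$$C\,\frac{t+|v|}{r}\cdot\frac1r\Big(1+\frac{|u|}r\Big)^{-2}.$$
Since also $|\phi_r(u)|\le Cr^{-1}(1+|u|/r)^{-2}$, lemma \ref{tail} gives claim 1.

The last term of the decomposition equals $\int b(s)e^{isu}ds$, where
$$b(s)=\frac1{2\pi}\,\hat k(ts)\big(1-\hat\phi(rs)\big)e^{-isv}.$$
This function vanishes outside $\{1/r\le|s|\le1/t\}$ and satisfies $|b|+|sb'|\le C(1+|v|/t)$. Theorem \ref{meansquare} gives claim 2.
\end{proof}

\section{$n$ independent regular vectors}

To treat the least singular value and the condition number together, let $\Lambda$ be either of the two functions
$$\Lambda(A)=1\qquad\text{or}\qquad\Lambda(A)=\|A\|,$$
and set
$$F_X(\epsilon)=\Prob\Big(\smin(\X)\le\epsilon\,\Lambda(\X)\Big).$$
In this section the rows of $\X$ are independent and $(K,h)$-regular, so that $\Lambda(\X)\le\sqrt n$. Our goal is the following linear law.

\begin{thm}\label{linear}
Let $n\ge3$ and let $\X$ have independent $(K,h)$-regular rows. For every $\eta\in(0,1]$ there is $\lambda_\eta\in[0,K^C]$ such that, with $D=(K/\eta)^C$,
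$$\big|F_X(\epsilon)-\lambda_\eta\,\epsilon\big|\le\eta\,\epsilon+D\epsilon^2+(Dh)^{n-1}\log(2/h),\qquad\forall\epsilon\ge0.$$
\end{thm}

Let $B_i$ be the matrix obtained from $\X$ by deleting the $i$-th row. Let $Y_i$ be a unit vector in the kernel of $B_i$, chosen as a measurable function of $B_i$, and put $V_i=X_i\cdot Y_i$. Thus $Y_i$ is independent of $X_i$.

We first show that $Y_i$ is rarely a direction in which some row concentrates. Set $L=C_0K$, where the universal constant $C_0\ge1$ is chosen in the next proof, and define the Borel sets
$$G_t=\Big\{\theta\in S^{n-1}:\ \Prob\big(|X_j\cdot\theta|\le u\big)\le Lu\quad\forall j,\ \forall u\ge t\Big\}.$$
They increase with $t$, and $G_t=S^{n-1}$ for $t\ge h$.

\begin{prop}\label{normal}
Let $\Delta=K^{Cn}h^{n-1}\log(2/h)$, with $C$ large enough. For every $i$ and every $t\ge h^{n-1}$:
\begin{enumerate}
\item $\Prob(Y_i\notin G_t)\le\Delta/t$;
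\item $\Prob(Y_i\notin G_t,\ |V_i|\le t)\le\Delta$;
\item $\Prob(\mathcal A,\ |V_i|\le t)\le Lt\,\Prob(\mathcal A)+\Delta$ for every event $\mathcal A$ determined by $B_i$;
\item $\Prob(\smin(\X)\le t)\le n^{3/2}Lt+n\Delta$.
\end{enumerate}
\end{prop}

\begin{proof}
The complement of $G_t$ is the union of the sets $G_{2u}\setminus G_u$, where $u$ runs over those of the numbers $t,2t,4t,\ldots$ which are smaller than $h$. There are at most $2n\log(2/h)$ of them. Fix one.

If $\theta\in G_{2u}\setminus G_u$, then $\Prob(|X_j\cdot\theta|\le2u)>Lu$ for some $j$, and so $\E[k_u(X_j\cdot\theta)]\ge cL$. Apply proposition \ref{split} to $X_j$ with $Q=\R^n$, $v=0$, $r=h$ and $u$ in place of $t$. The first two terms are at most $CK$ in modulus. If $C_0$ is large enough, the third term, which we call $f_j(\theta)$, has modulus at least 1.

Let $\Theta$ be a maximal subset of $G_{2u}\setminus G_u$ with mutual distances greater than $u$. The measure $\mu=u^{n-1}\sum_{\theta\in\Theta}\delta_\theta$ is $u$-spread. Since $u<h$,
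$$u^{n-1}|\Theta|\le\sum_{j=1}^n\int|f_j|^2d\mu\le K^{Cn}\,\frac{h^{n-1}}u.$$
If $Y_i\in G_{2u}\setminus G_u$, some $\theta\in\Theta$ is within distance $u$ of $Y_i$, and then $|X_j\cdot\theta|\le u$ for all $j\ne i$. As $\theta\in G_{2u}$, this has probability at most $(2Lu)^{n-1}$ for each $\theta$. Hence
$$\Prob\big(Y_i\in G_{2u}\setminus G_u\big)\le K^{Cn}\,\frac{h^{n-1}}u.$$
Summing over $u$ gives claim 1. Given $Y_i\in G_{2u}$, the probability of $|V_i|\le t$ is at most $2Lu$. So each $u$ contributes at most $K^{Cn}h^{n-1}$ to the probability in claim 2, which is thereby proved. Claim 3 follows from claim 2 by conditioning on $B_i$.

Finally, if $\smin(\X)\le t$, then $\|\sum_j\alpha_jX_j\|\le t$ for some unit vector $\alpha$. Choose $i$ with $|\alpha_i|\ge n^{-1/2}$ and take the scalar product with $Y_i$. This gives $|V_i|\le\sqrt n\,t$, so claim 4 follows from claim 3.
\end{proof}

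The union bound behind claim 4 is too crude for an asymptotic formula. Instead we share the event among the rows by means of weights. If $\X$ is invertible, set
$$p_i=\|\X^{-1}\mathbf e_i\|^2\big/\|\X^{-1}\|_\HS^2,$$
where $\mathbf e_i$ is the $i$-th coordinate vector. Otherwise set $p_i=\alpha_i^2$, where $\alpha$ is a measurably chosen unit vector with $\sum_j\alpha_jX_j=0$.

\begin{lem}\label{algebra}
We have $\sum_ip_i=1$ and $p_iV_i^2\le\smin(\X)^2$. If $B_i$ has rank $n-1$ and $W=\big(1+\|(B_i^+)^TX_i\|^2\big)^{1/2}$, then
$$p_i=\frac1{W^2+V_i^2\,\|B_i^+\|_\HS^2},\qquad\qquad\smin(\X)\le\frac{|V_i|}{W}.$$
\end{lem}

\begin{proof}
The weights sum to one by definition. For the rest we may take $i=n$. When $B_n$ has full rank, put $w=(-(B_n^+)^TX_n,\,1)$, so that $\|w\|=W$ and $\X^Tw=V_nY_n$. This gives the last inequality.

If $\X$ is invertible, a direct multiplication shows that
$$\X^{-1}=(B_n^+\ \ 0)+Y_nw^T/V_n,$$
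and the two summands have orthogonal ranges. Hence $\|\X^{-1}\mathbf e_n\|=1/|V_n|$ and $\|\X^{-1}\|_\HS^2=\|B_n^+\|_\HS^2+W^2/V_n^2$. This gives the formula for $p_n$, as well as $p_nV_n^2=\|\X^{-1}\|_\HS^{-2}\le\smin(\X)^2$.

If $\X$ is singular, then $\alpha_nV_n=0$. If in addition $B_n$ has full rank, then $V_n=0$ and $\alpha=\pm w/W$.
\end{proof}

\begin{proof}[Proof of theorem \ref{linear}]
Set
$$H=(K/\eta)^{C_1},\qquad r=H^{-C_2},\qquad\epsilon_0=rH^{-8},$$
where $C_1\ge6$ and $C_2\ge1$ are universal constants chosen below. In particular $H\ge100K$. If $h>\epsilon_0$ the statement is trivial, with $\lambda_\eta=0$, so we assume $h\le\epsilon_0$. We shall find a number $\lambda$, with $|\lambda|\le K^C$, such that
\begin{equation}\label{goal}
\big|F_X(\epsilon)-\lambda\epsilon\big|\le\frac{K^C}{H}\,\epsilon+H^{Cn}h^{n-1}\log(2/h)\qquad\text{for}\quad H^3h^{n-1}\le\epsilon\le\epsilon_0,
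\end{equation}
where $C$ does not depend on $C_1$.

This is enough. We choose $C_1$ so that $K^C/H\le\eta$, and take $\lambda_\eta=\max(\lambda,0)$. For $\epsilon<H^3h^{n-1}$, both $F_X(\epsilon)$ and $\lambda_\eta\epsilon$ are bounded by the last term of \eqref{goal}, by claim 4 of proposition \ref{normal}. For $\epsilon>\epsilon_0$ we have $1+K^C\epsilon\le D\epsilon^2$ if the exponent in $D$ is large enough.

Fix $\epsilon$ as in \eqref{goal}. Call a quantity \emph{negligible} if it admits a bound of the form of the right hand side of \eqref{goal}. Put
$$\mathcal S=\Big(\smin(\X)\le\epsilon\Lambda(\X)\Big),\qquad U=H^3\epsilon,\qquad t=H^{-3}\epsilon.$$
Since $F_X(\epsilon)=\sum_i\E[p_iI_{\mathcal S}]$, we may study one index $i$ at a time.

\begin{enumerate}
\item \emph{The other rows are well conditioned.} Let $\mathcal B$ be the event that $B_i$ has rank $n-1$ and $\|B_i^+\|_\HS\le H^2$. For full rank, $\|B_i^+\|_\HS^2$ is the sum of the inverse squared distances from each row of $B_i$ to the span of its other rows. So outside $\mathcal B$ one of these distances is at most $\sqrt n/H^2$, and \eqref{reg} gives $\Prob(\mathcal B^c)\le K^3/H^2$.

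By lemma \ref{algebra}, on $\mathcal S$ either $p_i\le H^{-2}$ or $|V_i|\le\sqrt n\,H\epsilon$. Thus claim 3 of proposition \ref{normal} gives
$$\E[p_iI_{\mathcal S\setminus\mathcal B}]\le H^{-2}F_X(\epsilon)+L\sqrt n\,H\epsilon\,\Prob(\mathcal B^c)+\Delta.$$
This is negligible, because $F_X(\epsilon)\le K^C\epsilon+n\Delta$ by claim 4.

\item \emph{Reduction to slabs.} Fix a partition of the unit ball into at most $H^{Cn}$ Borel sets $Q$ of diameter at most $H^{-7}$, and a point in each of them. Freeze $B_i$ so that $\mathcal B$ holds, and regard $W$ and $\Gamma=\Lambda W$ as functions of the $i$-th row on the unit ball. Then
$$1\le W\le2H^2,\qquad\qquad0\le\Gamma\le H^3/2.$$
The functions $W^{-2}$ and $\Gamma$ are Lipschitz, with constants $2H^2$ and $H^3$ respectively. Let $w_Q$ and $\Gamma_Q$ be their values at the chosen point of $Q$.

By lemma \ref{algebra}, $|V_i|\le\epsilon\Gamma$ implies $\mathcal S$. Conversely, on $\mathcal S$ the lemma gives $V_i^2\le\epsilon^2\Lambda^2(W^2+V_i^2H^4)$, whence
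$$|V_i|\le\epsilon\Gamma\,(1+n\epsilon^2H^4)\le\epsilon\,(\Gamma+H^{-8}).$$
So, when $X_i\in Q$,
\begin{equation}\label{sandwich}
|V_i|\le\epsilon\,(\Gamma_Q-1/H)\quad\implies\quad\mathcal S\quad\implies\quad|V_i|\le\epsilon\,(\Gamma_Q+1/H)\le U,
\end{equation}
and on $\mathcal S$
\begin{equation}\label{weight}
|p_i-w_Q|\le U^2H^4+2H^{-5}\le3H^{-5}.
\end{equation}
By \eqref{sandwich} and claim 2 of proposition \ref{normal}, the event $\mathcal S\cap\mathcal B\cap(Y_i\notin G_U)$ has negligible probability. We are left with $\Pi=\E[p_iI_{\mathcal S}\,|\,B_i]$ on the event $\mathcal B\cap(Y_i\in G_U)$.

\item \emph{Smoothing.} For all real $V$ and all $a\le U$,
\begin{equation}\label{smooth}
\int_{|v|\le a-\epsilon/H}k_t(V-v)\,dv-\beta(V)\ \le\ I_{(|V|\le a)}\ \le\int_{|v|\le a+\epsilon/H}k_t(V-v)\,dv+\beta(V),
\end{equation}
where $\beta(V)=CH^{-4}(1+|V|/U)^{-2}$. Indeed, $k_t$ has mass at most $C(t/z)^2$ outside $[-z,z]$. We use this with $z=\epsilon/H$ if $|V|\le2U$, and with $z=|V|/2$ otherwise.

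Assume that $\mathcal B$ holds and $Y_i\in G_U$. By \eqref{weight}, replacing $p_i$ with $w_Q$ on $(X_i\in Q)$ changes $\Pi$ by at most $3H^{-5}LU$. By lemma \ref{tail}, $\E[\beta(V_i)|B_i]\le CH^{-4}LU$. Both quantities are at most $CL\epsilon/H$. Up to such errors, \eqref{sandwich} and \eqref{smooth} place $\Pi$ between the two numbers
$$\sum_Qw_Q\int_{|v|\le\epsilon(\Gamma_Q\pm2/H)}\E\big[I_Q(X_i)\,k_t(X_i\cdot Y_i-v)\,\big|\,B_i\big]\,dv.$$
Each domain of integration is contained in $[-U,U]$, and its length differs from $2\epsilon\Gamma_Q$ by at most $4\epsilon/H$. As $U\le r$, proposition \ref{split} applies to $X_i$. The terms $e_{Q,v}$ contribute at most $CKU^2/r\le CK\epsilon/H$. Setting
$$\ell_i=2\sum_Qw_Q\,\Gamma_Q\,a_Q(Y_i),$$
we obtain
\begin{equation}\label{local}
|\Pi-\epsilon\,\ell_i|\le\frac{CL}{H}\,\epsilon+\sum_Q\int_{-U}^U|f_{Q,v}(Y_i)|\,dv.
\end{equation}
Note that $\ell_i$ does not depend on $\epsilon$. Also $|\ell_i|\le CK\sqrt n$, since $w_Q\Gamma_Q\le\sqrt n$.

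\item \emph{Averaging over the normal vector.} Let $A\subseteq G_U$ be a Borel set of diameter at most $t$, and let $\theta\in A$. If $Y_i\in A$, then $|X_j\cdot\theta|\le U$ for all $j\ne i$. Therefore $\Prob(Y_i\in A)\le(LU)^{n-1}$. In other words, the law of $Y_i$ restricted to $G_U$ is $(LH^6)^{n-1}$ times a $t$-spread measure.

By proposition \ref{split} and Cauchy--Schwarz, the expectation of the last term of \eqref{local} over $(Y_i\in G_U)$ is at most
$$\epsilon\,H^{C_3n}\Big(\frac{h^{n-1}}\epsilon+r^{n-2}\Big)^{1/2}\le\frac\epsilon H+H^{2C_3n+1}\big(h^{n-1}+\epsilon\,r^{n-2}\big),$$
where $C_3$ depends neither on $C_1$ nor on $C_2$. Since $n-2\ge n/3$, the choice $C_2=6C_3+6$ makes this negligible.

Finally, by claim 1 of proposition \ref{normal}, the expectation of $\epsilon|\ell_i|$ over $\mathcal B\cap(Y_i\notin G_U)$ is at most $CK\sqrt n\,\epsilon\Delta/U$, which is negligible too.
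\end{enumerate}
We have shown that $\E[p_iI_{\mathcal S}]-\epsilon\,\E[\ell_iI_{\mathcal B}]$ is negligible. Summing over $i$ gives \eqref{goal}.
\end{proof}

\section{Least singular value $\smin(\X)$}

\subsection{The main result for $\smin(\X)$}

We now return to an $h$-rounding $\X$ of a continuous matrix $\Z$, as defined in the introduction.

\begin{assu}\label{assumption}
The rows of $\Z$ are independent and have densities $\rho_i$. For some $K\ge n$,
$$\rho_i(x)\le K^ne^{-\|x\|/K},\qquad\qquad\Prob\big(|Z_i\cdot\theta|\le t\big)\le Kt,$$
for all $i$, $x\in\R^n$, $\theta\in S^{n-1}$ and $t>0$.
\end{assu}

For fixed $n$ the second condition follows from the first after increasing $K$. It is there only to control the dependence on the dimension.

\begin{thm}\label{main}
Let $n\ge3$ and let $\Z$ satisfy assumption \ref{assumption}. Then the limit
$$\lambda=\lim_{\epsilon\to0^+}\frac{\Prob\big(\smin(\Z)\le\epsilon\big)}{\epsilon}$$
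exists and is finite. For all $h,\eta\in(0,1]$, every $h$-rounding $\X$ of $\Z$ and every $\epsilon\ge0$,
\begin{equation}\label{mainineq}
\Big|\Prob\big(\smin(\X)\le\epsilon\big)-\lambda\epsilon\Big|\le\eta\,\epsilon+D\epsilon^2+(Dh)^{n-1}\log(2/h),
\end{equation}
where $D=(K/\eta)^C$ and $C$ is universal.
\end{thm}

\begin{proof}
We prove the statement for $F_Z$ and $F_X$, with either choice of $\Lambda$. We treat bounded rows first and then reduce to them by conditioning.
\begin{enumerate}
\item In place of assumption \ref{assumption}, suppose that the $Z_i$ are $(K,h')$-regular for every $h'>0$, that $\|X_i\|\le1$ and that $\|X_i-Z_i\|\le h$. Then the $X_i$ are $(2K,h)$-regular. Let $D$ be the constant of theorem \ref{linear} for $2K$.

Apply that theorem to $\Z$, and let $h'\to0$ along a sequence on which the slopes converge. We get a number $\lambda_\eta\in[0,K^C]$ with $|F_Z(\epsilon)-\lambda_\eta\epsilon|\le\eta\epsilon+D\epsilon^2$ for all $\epsilon$. Since $\eta$ is arbitrary, $F_Z(\epsilon)/\epsilon$ has a limit $\lambda\le K^C$, and
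\begin{equation}\label{FZ}
|F_Z(\epsilon)-\lambda\epsilon|\le2\eta\epsilon+D\epsilon^2.
\end{equation}

Let $\lambda'$ be the slope given by theorem \ref{linear} for $\X$. We compare $\lambda'$ with $\lambda$ at the coarse scale $\epsilon_1=\eta/D$. We may assume $h\le(\eta/K)^{C'}$ for a large universal $C'$. Otherwise the conclusion, with a larger $D$, follows from the trivial bound $|F_X(\epsilon)-\lambda\epsilon|\le2+K^C\epsilon^2$.

Passing from $\Z$ to $\X$ changes $\smin$ and $\Lambda$ by at most $\sqrt n\,h$. Moreover $\Prob(\Lambda(\Z)<\sqrt h)\le K\sqrt h$. Hence
$$F_Z\big(\epsilon_1-2\sqrt{nh}\big)-K\sqrt h\ \le\ F_X(\epsilon_1)\ \le\ F_Z\big(\epsilon_1+2\sqrt{nh}\big)+K\sqrt h.$$
For large $C'$, \eqref{FZ} gives $|F_X(\epsilon_1)-\lambda\epsilon_1|\le C\eta\epsilon_1$, while theorem \ref{linear} gives $|F_X(\epsilon_1)-\lambda'\epsilon_1|\le3\eta\epsilon_1$. Thus $|\lambda-\lambda'|\le C\eta$. Replacing $\eta$ with $\eta/C$, we obtain \eqref{mainineq} for $F_X$.

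\item Let assumption \ref{assumption} hold. Since $n\log K\le K^2$, we can choose $K_1=K^C$ such that
$$4K^n(8K\sqrt n)^n\,e^{-K_1/(4K)}\le1.$$
The integral of $e^{-\|x\|/(4K)}$ over $\R^n$, or over any hyperplane, is at most $(8K\sqrt n)^n$. In particular $\Prob(\|Z_i\|>u)\le e^{-u/(4K)}\le1/4$ for $u\ge K_1$.

Take standard exponential variables $\tau_i$, independent of each other and of the matrices, and set
$$R_i=\max\big(3K_1,\ \|Z_i\|+K_1\tau_i\big),\qquad\qquad R=3\max_iR_i.$$
Then $\Prob(R_i=3K_1)\ge1/2$, and $\E[R^p]\le(pK^C)^p$ for $p\ge1$. Given $R_i=3K_1$, the density of $Z_i$ is at most $2\rho_i$. Given $R_i=u>3K_1$, it equals $\rho_i(x)e^{\|x\|/K_1}I_{(\|x\|\le u)}$ divided by a number which is at least $1/2$. In both cases the conditional density is at most $\rho_i^*(x)=2\rho_i(x)e^{\|x\|/K_1}$, and
$$\rho_i^*(x)\le6\rho_i(x)+2K^ne^{-K_1/(4K)}e^{-\|x\|/(4K)},\qquad\rho_i^*(x)\le2K^ne^{-\|x\|/(2K)}.$$
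By the first bound, the integral of $\rho_i^*$ over $\{|x\cdot\theta|\le t\}$ is at most $7Kt$. By the second, its integral over $\{\dist(x,\R\theta)\le t\}$ is at most $(K^Ct)^{n-1}$.

Conditionally on $\mathcal R=(R_1,\ldots,R_n)$, the pairs $(X_i,Z_i)$ are still independent, and $\X/R$, $\Z/R$ satisfy the hypotheses of step 1 with $K^CR$ in place of $K$. The rescaling replaces $\epsilon$ by $\epsilon/R\le\epsilon$ if $\Lambda=1$, and leaves it unchanged otherwise. So there is $\lambda(\mathcal R)\in[0,(KR)^C]$, determined by the conditional law of $\Z$, such that
$$\Big|\Prob\big(\smin(\X)\le\epsilon\Lambda(\X)\,\big|\,\mathcal R\big)-\lambda(\mathcal R)\,\epsilon\Big|\le\eta\epsilon+D_R\,\epsilon^2+(D_Rh)^{n-1}\log(2/h),$$
where $D_R=(KR/\eta)^C$. As $n\le K$, the moment bound on $R$ gives $\E[D_R^{n-1}]\le D^{n-1}$ and $\E[D_R]\le D$, with $D=(K/\eta)^C$ for a larger $C$. Taking expectations proves the inequality with $\lambda=\E[\lambda(\mathcal R)]$. The case $\X=\Z$, $h\to0$ shows that $\lambda=\lim F_Z(\epsilon)/\epsilon$.\qedhere
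\end{enumerate}
\end{proof}

Dividing \eqref{mainineq} by $\epsilon$, passing to the limit and then letting $\eta\to0$, we get the first result announced in the introduction.

\begin{cor}\label{fixed}
Fix $n\ge3$ and $\Z$ satisfying assumption \ref{assumption}. Then $\Prob(\smin(\X)\le\epsilon)/\epsilon\to\lambda$, uniformly over all $h$-roundings, as $\epsilon\to0$ and $h^{n-1}\log(2/h)/\epsilon\to0$. If the rows of $\Z$ are i.i.d., then $\lambda>0$ by \eqref{gm}.
\end{cor}

\subsection{Optimality of the threshold}

Neither the exponent $n-1$ nor the logarithm can be improved. The example is an affine version of the lattice count in \cite{Katz}.

\begin{prop}
Fix $n\ge3$. Suppose that the rows of $\Z$ are independent, with densities bounded below by a positive constant on a common nonempty open set. Then there is $c>0$, depending on $\Z$, such that for all small $h$ some $h$-rounding satisfies
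$$\Prob\big(\smin(\X)=0\big)\ge c\,h^{n-1}\log(2/h).$$
\end{prop}

\begin{proof}
Here constants may depend on $\Z$. Put $m=n-1$. The open set contains all the points $a(y,1)$ with $y$ in a certain cube $Q\subset\R^m$ and $a$ in a certain interval not containing 0. Cut $Q$ into $q^m$ equal cubes, where $q=\lceil\operatorname{diam}(Q)/h\rceil$. If $Z_i=a(y,1)$ with $y\in Q$ and $a\neq0$, define $X_i$ by moving $y$ to the centre of its small cube. Otherwise let $X_i=Z_i$. This is an $h$-rounding, and each centre occurs with probability at least $cq^{-m}$. So it suffices to show that $n$ independent uniform points $z_1,\ldots,z_n$ of $\{1,\ldots,q\}^m$ are affinely dependent with probability at least $cq^{-m}\log q$.

Let $\mathcal N$ contain one vector from each pair $\pm\nu$ of primitive vectors of $\mathbb Z^n$ with $\sum_i\nu_i=0$ and $\|\nu\|_\infty\le q^{1/3}$. Each event $\mathcal A_\nu=(\sum_i\nu_iz_i=0)$ implies affine dependence.

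On $\{0,\ldots,\lfloor q/3\rfloor\}^n$ the map $x\mapsto\nu\cdot x$ takes at most $nq\|\nu\|_\infty$ values, so one value is taken at least $cq^{n-1}/\|\nu\|_\infty$ times. Subtract one preimage of this value from all its preimages, and add $\lceil q/2\rceil$ to every coordinate. We get as many solutions of $\nu\cdot x=0$ in $\{1,\ldots,q\}^n$. Since the $m$ coordinates of the points are independent,
$$\Prob(\mathcal A_\nu)\ge c\,\big(q\|\nu\|_\infty\big)^{-m}.$$
Distinct $\nu,\nu'\in\mathcal N$ are linearly independent, so $\Prob(\mathcal A_\nu\cap\mathcal A_{\nu'})\le q^{-2m}$. Primitive vectors have positive density in a lattice of rank $m\ge2$, hence $\sum_{\nu\in\mathcal N}\|\nu\|_\infty^{-m}\ge c\log q$. Also $|\mathcal N|\le Cq^{m/3}$. Bonferroni's inequality now gives
$$\Prob\Big(\bigcup_{\nu\in\mathcal N}\mathcal A_\nu\Big)\ge cq^{-m}\log q-Cq^{-4m/3}.\qedhere$$
\end{proof}

\subsection{Additional results for $\smin(\X)$ in large dimension}

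Theorem \ref{main} is effective in large dimension whenever $K$ is polynomial in $n$. For instance, independent entries with densities bounded by $Ae^{-|x|/A}$, $A\ge1$, satisfy assumption \ref{assumption} with $K=2An$.

The same is true for log-concave rows which are isotropic, that is, centered with identity covariance. We recall some facts from \cite[section 5]{LV} about such a vector $Z$ and its density $\rho$:
\begin{itemize}
\item every one-dimensional marginal has density at most 1 everywhere, and at least $1/8$ at the origin;
\item $\rho\ge2^{-8n}$ on the centered ball of radius $1/9$;
\item $\Prob(\|Z\|>u\sqrt n)\le e^{1-u}$.
\end{itemize}
By log-concavity, $\rho\ge2^{-4n}\sqrt{\rho(x)}$ on the ball of radius $1/18$ about $x/2$. Comparing with the tail bound gives $\rho(x)\le n^{Cn}e^{-\|x\|/\sqrt n}$. So, if $\Z$ is the sum of a fixed matrix $M$ and a matrix with independent isotropic log-concave rows, assumption \ref{assumption} holds with $K=n^C+\|M\|$.

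For such $\Z$, Tikhomirov \cite[corollary 1.4]{Tik} proved that
\begin{equation}\label{tik}
\Prob\big(\smin(\Z)\le\epsilon\big)\le C\sqrt n\,\epsilon,\qquad\forall\epsilon>0,
\end{equation}
when $n$ exceeds a universal constant. For smaller $n$, \eqref{tik} follows from the union bound used in claim 4 of proposition \ref{normal}.

\begin{cor}\label{logc}
Let $n\ge3$, let $\Z-M$ have independent isotropic log-concave rows, and let $\X$ be an $h$-rounding of $\Z$. Then
$$\Prob\big(\smin(\X)\le\epsilon\big)\le C\sqrt n\,\epsilon+\Big((n+\|M\|)^Ch\Big)^{n-1}\log(2/h),\qquad\forall\epsilon\ge0.$$
If $M=0$, then moreover
$$\left|\frac{\Prob\big(\smin(\X)\le\epsilon\big)}{\Prob\big(\smin(\Z)\le\epsilon\big)}-1\right|\le\frac1n\qquad\text{whenever}\quad(n^Ch)^{n-1}\log(2/h)\le\epsilon\le n^{-C}.$$
\end{cor}

\begin{proof}
By \eqref{tik}, $\lambda\le C\sqrt n$. Theorem \ref{main} with $\eta=1$ then gives the first claim for $\epsilon\le1/D$. For $\epsilon>1/D$ we may assume $hK^3\le D^{-2}$, since otherwise the claim is trivial. As $\E\|\X-\Z\|\le hK^3$, the inequalities of Weyl and Markov give
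$$\Prob\big(\smin(\X)\le\epsilon\big)\le\Prob\big(\smin(\Z)\le2\epsilon\big)+hK^3/\epsilon\le C\sqrt n\,\epsilon.$$

Now let $M=0$. We have $\smin(\Z)\le|Z_n\cdot Y|$, where $Y$ is a unit normal to the other rows. The lower bound on the marginals and Fatou's lemma give $\lambda\ge1/4$. Apply theorem \ref{main} to $\X$ and to $\Z$ with $\eta=1/(100n)$. In the stated range both probabilities are within $3\eta\epsilon$ of $\lambda\epsilon$, which proves the second claim.
\end{proof}

\section{Condition number $\kappa(\X)$}

\subsection{The main result for $\kappa(\X)$}

\begin{thm}\label{cond}
Let $n\ge3$ and let $\Z$ satisfy assumption \ref{assumption}. Then $\lambda_\kappa=\lim_{t\to\infty}t\,\Prob(\kappa(\Z)\ge t)$ exists and is finite, and it is positive if the rows of $\Z$ are i.i.d. For all $h,\eta\in(0,1]$, every $h$-rounding $\X$ and every $t>0$,
$$\Big|\Prob\big(\kappa(\X)\ge t\big)-\frac{\lambda_\kappa}t\Big|\le\frac\eta t+\frac D{t^2}+(Dh)^{n-1}\log(2/h),\qquad D=(K/\eta)^C.$$
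\end{thm}

\begin{proof}
The limit and the inequality are the case $\Lambda(A)=\|A\|$, $\epsilon=1/t$ of the proof of theorem \ref{main}. For positivity we use the conditioning of \cite[theorem 6.1]{GM}. Choose $a>0$ such that, with positive probability, all the rows have norm at least $a$. Conditionally on this event the rows are i.i.d.\ and $\kappa(\Z)\ge a/\smin(\Z)$. So \eqref{gm} gives $\lambda_\kappa>0$.
\end{proof}

\subsection{Additional result for the mean of $\kappa(\X)$}

For discrete i.i.d.\ rows, the identity $\E[\kappa]=+\infty$ of \cite{Kos,GM} is already caused by the singular matrices. Truncating the condition number shows that the logarithmic divergence of the continuous model is still present, with the same constant.

\begin{cor}
Fix $n\ge3$ and $\Z$ satisfying assumption \ref{assumption}. Uniformly over all $h$-roundings,
$$\frac{\E\big[\min(\kappa(\X),T)\big]}{\log T}\to\lambda_\kappa\qquad\text{as}\quad T\to\infty,\quad Th^{n-1}\to0.$$
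\end{cor}

\begin{proof}
Put $x=Th^{n-1}$. Integrating theorem \ref{cond} over $t\in[1,T]$,
$$\Big|\E\big[\min(\kappa(\X),T)\big]-\lambda_\kappa\log T\Big|\le1+\eta\log T+D+D^{n-1}x\log(2/h).$$
Since $1/h\le T/x$, we have $x\log(2/h)\le x\log(2T/x)=o(\log T)$. Finally, $\eta$ is arbitrary.
\end{proof}

\section{Final remarks}

It is essential that the rows are rounded separately. A rule which sees the whole matrix can make it singular whenever $\smin(\Z)\le h$, and this happens with probability about $\lambda h$. Independence of the rows lowers this to $h^{n-1}\log(2/h)$, whatever is done inside each row. For $n=2$ there would be no gain, which is why that case was left out.

In large dimension, some polynomial precision is also necessary. Let $\Z$ be standard gaussian and $h=C\sqrt{(\log n)/n}$, and set the first coordinate of a row to zero whenever the allowed error permits it. The result has a zero column with probability tending to one. Corollary \ref{logc} shows that $h\le n^{-C}$ is enough. We have not determined the best exponent, nor the analogue of theorem \ref{main} for rectangular matrices.

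\end{document}
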